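\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KD}{\mathscr{K}_1(\mathbb D)}

\begin{document}

\title{A Short Proof of the Approximation Theorem\\ for Deep ReLU CNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the $L^2$ approximation theorem of He, Li, and Xu for deep ReLU convolutional neural networks (CNNs) on two-dimensional inputs, with the same depth, widths, and rate. The proof needs no decomposition theorem for large kernels. It follows only the entries that can influence the central pixel of the last layer, and in the hidden layers none of these entries lies in the padding. One induction then shows that a deep CNN reproduces any one-hidden-layer ReLU neural network (NN). The same argument allows arbitrary padding and about a quarter as many intermediate channels. An elementary proof of the required rate for one-hidden-layer NNs is included, so no approximation result is assumed.
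\end{abstract}

\section{Introduction}\label{sec:intro}
Our aim is to simplify the proof of the main approximation theorem for classic deep ReLU CNNs in~\cite[Theorem~3.2]{he2022approximation}. That theorem concerns CNNs on $d\times d$ inputs with $3\times3$ kernels, stride one, and no pooling. It states that $\lfloor d/2\rfloor$ layers, with $N$ channels in the last layer and $(2\ell+1)^2$ channels in each earlier layer $\ell$, approximate every function of finite variation norm with $L^2$ error $\mathcal O(N^{-\frac12-\frac{3}{2d^2}})$.

This rate comes from the theory of NNs with one hidden layer. There, the sampling argument of Maurey~\cite{pisier1981remarques,barron1993universal} gives the order $N^{-1/2}$, and Makovoz~\cite{makovoz1996random} improved the order by first discretizing the dictionary. For ReLU in dimension $D$, the order $N^{-\frac12-\frac3{2D}}$ is due to Bach~\cite{bach2017breaking} and to Siegel and Xu~\cite{siegel2024sharp}; see also~\cite{devore2023weighted}.
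Many works transfer such rates to CNNs. In~\cite{zhou2020universality}, Zhou factors a long one-dimensional (1D) filter into short ones and uses large biases to make ReLU act as the identity. The paper~\cite{oono2019approximation} treats 1D ResNet-type CNNs, and~\cite{petersen2020equivalence} treats periodic convolutions with kernels of full size. In~\cite{wang2023theoretical}, the authors store the coordinates of a 1D input in separate channels and simulate a one-hidden-layer NN in the last layer. Their construction, like the 1D and two-dimensional (2D) constructions in~\cite{li2022approximation}, uses a stride equal to the kernel size, so it does not apply to the architecture above. For 2D CNNs with stride one, shift kernels are the building blocks both in~\cite{he2022approximation} and in the later study~\cite{fang2025two} of Korobov functions, which uses deeper networks.

The only earlier proof of the theorem that we know is the original one. It first writes a large kernel as a composition of $3\times3$ kernels, in such a way that the identity holds at \emph{every} pixel. To do so, it cuts the kernel into nine blocks, checks the blocks against each type of padding, iterates, reduces the resulting $9^\ell$ terms to $(2\ell+1)^2$ by solving recurrences for their zero patterns, and arranges the surviving terms into channels. Two further lemmas then pass from an NN to a large kernel and from a large kernel to a deep ReLU CNN.

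First, we show that all of these steps can be replaced by one induction. The output will read only the central pixel of the last layer. The entries of a hidden layer on which this pixel depends form a square inside the image. On this square, shifts simply add, so they can be taken in any order and there are no boundary cases. We label each channel by its total shift, and $(2\ell+1)^2$ is then the number of lattice points in a square. We retain the shift kernels of~\cite{he2022approximation}, the large biases of~\cite{zhou2020universality}, and the use of channels as storage as in~\cite{wang2023theoretical}; the simplification comes from restricting attention to these squares.
Then we prove the rate for one-hidden-layer NNs, which~\cite{he2022approximation} quotes. Here we follow the method of~\cite{siegel2024sharp,devore2023weighted}, which interpolates each neuron by nearby fixed neurons and samples the remainders. We claim no new idea in this part, but placing the parameters on the surface of a cube reduces the interpolation to rounding.

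Section~\ref{sec:rep} contains the representation of one-hidden-layer NNs by CNNs. Section~\ref{sec:approx} proves the approximation theorem, and Section~\ref{sec:concl} concludes.

\section{Representation theorem of one-hidden-layer NNs by CNNs}\label{sec:rep}
In this section, we construct a deep ReLU CNN that agrees with a given one-hidden-layer ReLU NN on a bounded set $\Omega\subset\R^{d\times d}$.

Let $d\ge2$ and $L=\lfloor d/2\rfloor$. We write $\ell=i:j$ for $\ell=i,\dots,j$. We number the $d^2$ pixels from the center, by the set $G=\{-L,\dots,d-1-L\}^2$, and we put $Q_r=\{-r,\dots,r\}^2$. For both odd and even $d$,
\begin{equation}\label{eq:sandwich}
	Q_{L-1}\subseteq G\subseteq Q_L.
\end{equation}
For data $X\in\R^{c\times d\times d}$ and a kernel $K\in\R^{c\times C\times3\times3}$, the convolution $K\ast X\in\R^{C\times d\times d}$ is given by
\begin{equation}\label{eq:conv}
	[K\ast X]_{j,p}=\sum_{i}\sum_{s\in Q_1}[K]_{i,j,s}\,[X]_{i,p+s},\qquad p\in G,
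\end{equation}
where $i$ and $j$ run over the input and output channels. If $p+s\notin G$, the value $[X]_{i,p+s}$ is supplied by the padding. In~\cite{he2022approximation} the padding is constant or periodic; here it may be any rule that assigns real values to these entries.

With $\sigma(t)=\max\{0,t\}$ and $f^0(x)=x\in\R^{d\times d}$, a classic CNN is a function $\widetilde f$ of the form
\begin{equation}\label{eq:cnn}
	\begin{cases}
		f^\ell(x)=\sigma\big(K^\ell\ast f^{\ell-1}(x)+b^\ell\bm1\big),\qquad \ell=1:L,\\[2pt]
		\widetilde f(x)=\sum_{j}\sum_{p\in G}[a]_{j,p}\,[f^L(x)]_{j,p}.
	\end{cases}
\end{equation}
Here $c_0=1$, $K^\ell\in\R^{c_{\ell-1}\times c_\ell\times3\times3}$, $b^\ell\in\R^{c_\ell}$, and $a\in\R^{c_L\times d\times d}$. The term $b^\ell\bm1$ adds the same number $[b^\ell]_j$ at every pixel of channel $j$.

For $\ell=0:L-1$, we take $c_\ell=(2\ell+1)^2$ and label the channels of $f^\ell$ by the points of $Q_\ell$. Since $Q_\ell=Q_{\ell-1}+Q_1$, for each $\ell=1:L$ and $u\in Q_\ell$ we can choose
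\begin{equation}\label{eq:step}
	s_\ell(u)\in Q_1\quad\text{with}\quad u-s_\ell(u)\in Q_{\ell-1}.
\end{equation}
Any choice will do. Let $M$ bound $|[x]_p|$ for all $x\in\Omega$ and $p\in G$. For $\ell=1:L-1$, we set
\begin{equation}\label{eq:hidden}
	[K^\ell]_{u-s_\ell(u),\,u,\,s_\ell(u)}=1,\qquad [b^\ell]_u=M,\qquad u\in Q_\ell,
\end{equation}
and let all other entries of $K^\ell$ be zero. The next lemma says that, near the center, channel $u$ holds the input shifted by $u$.

\begin{lemma}\label{lem:shift}
	Let $x\in\Omega$, $0\le\ell\le L-1$, and $u\in Q_\ell$. Then
	\begin{equation}\label{eq:shift}
		[f^\ell(x)]_{u,p}=[x]_{p+u}+\ell M\qquad\text{whenever } p\in Q_{L-\ell}\text{ and } p+u\in G.
	\end{equation}
\end{lemma}
\begin{proof}
	For $\ell=0$ we have $u=0$, and \eqref{eq:shift} is the definition of $f^0$. Let $\ell\ge1$ and $s=s_\ell(u)$. By \eqref{eq:sandwich}, $p\in Q_{L-\ell}\subseteq G$, so \eqref{eq:cnn} and \eqref{eq:hidden} give
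	\[
		[f^\ell(x)]_{u,p}=\sigma\big([f^{\ell-1}(x)]_{u-s,\,p+s}+M\big).
	\]
	Since $p+s\in Q_{L-\ell+1}$ and $(p+s)+(u-s)=p+u\in G$, the induction hypothesis shows that the argument of $\sigma$ is $[x]_{p+u}+\ell M$. This number is nonnegative, so $\sigma$ leaves it unchanged.
\end{proof}

Thus every pixel of $x$ appears in the central $3\times3$ window of $f^{L-1}(x)$, where the last kernel can give it any weight.

\begin{theorem}\label{thm:rep}
	Let $\Omega\subset\R^{d\times d}$ be bounded, $W\in\R^{N\times d^2}$, and $\alpha,\beta\in\R^N$. For any padding, there is a CNN \eqref{eq:cnn} with $L=\lfloor d/2\rfloor$, $c_\ell=(2\ell+1)^2$ for $\ell=1:L-1$, and $c_L=N$, such that
	\begin{equation}
		\widetilde f(x)=\sum_{n=1}^N[\alpha]_n\,\sigma\Big(\sum_{u\in G}[W]_{n,u}[x]_u+[\beta]_n\Big),\qquad\forall x\in\Omega.
	\end{equation}
\end{theorem}
\begin{proof}
	Define the first $L-1$ layers by \eqref{eq:hidden}. For $n=1:N$ and $u\in G\subseteq Q_L$, set
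	\[
		[K^L]_{u-s_L(u),\,n,\,s_L(u)}=[W]_{n,u},\qquad [b^L]_n=[\beta]_n-(L-1)M\sum_{v\in G}[W]_{n,v},
	\]
	and let all other entries of $K^L$ be zero. No entry is assigned twice, because the first and third indices add up to $u$. By Lemma~\ref{lem:shift}, $[f^{L-1}(x)]_{u-s_L(u),\,s_L(u)}=[x]_u+(L-1)M$. Hence, at the pixel $p=0$,
	\[
		[f^L(x)]_{n,0}=\sigma\Big(\sum_{u\in G}[W]_{n,u}[x]_u+[\beta]_n\Big).
	\]
	It remains to take $[a]_{n,0}=[\alpha]_n$ and $[a]_{n,p}=0$ for $p\ne0$.
\end{proof}

These two proofs take the place of Section~2 and Lemmas~3.1 and~3.2 of~\cite{he2022approximation}. The following remarks are not needed for the main theorem.

\begin{remark}\label{rem:narrow}
	The channel labels enter only through \eqref{eq:step}. Both proofs therefore remain valid for any finite label sets $U_\ell\subset\Z^2$ with $U_0=\{0\}$, $U_\ell\subseteq U_{\ell-1}+Q_1$, and $G\subseteq U_{L-1}+Q_1$. The sets $U_\ell=\{-\ell,-\ell+2,\dots,\ell\}^2$ qualify, so $c_\ell=(\ell+1)^2$ channels suffice for $\ell=1:L-1$. This choice composes shifts with their opposites. Under zero padding such a composition erases boundary pixels, so it is essential that \eqref{eq:shift} is required only near the center.
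\end{remark}

\begin{remark}
	The choice $s_\ell(u)=(\operatorname{sgn}u_1,\operatorname{sgn}u_2)$ gives the kernels $S^\ell$ of~\cite[Theorem~2.2]{he2022approximation}, up to the order of the channels. These shifts never reverse direction, which is why the decomposition there holds up to the boundary.
\end{remark}

\section{Approximation theorem for classic CNNs}\label{sec:approx}
In this section, we prove the approximation rate for one-hidden-layer NNs and then transfer it to CNNs. A reader who accepts Theorem~\ref{thm:shallow} as known, as in~\cite{he2022approximation}, can skip its proof and Lemma~\ref{lem:round}.

Let $\Omega\subset\R^D$ be bounded and measurable. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, and $A\lesssim B$ if $A\le CB$ with $C$ depending only on $D$ and $\Omega$. For $\theta=(\omega,b)\in\R^{D}\times\R$, let $g_\theta(x)=\sigma(\theta\cdot\bar x)$, where $\bar x=(x,1)$. The ReLU dictionary is
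\begin{equation}
	\mathbb D=\{g_\theta:\theta\in\Theta\},\qquad \Theta=\{\theta\in\R^{D+1}:|\theta|_\infty=1\}.
\end{equation}
Let $B_1(\mathbb D)$ be the closure in $L^2(\Omega)$ of the set of finite sums $\sum_ja_jg_{\theta_j}$ with $\theta_j\in\Theta$ and $\sum_j|a_j|\le1$. The variation norm is
\begin{equation}\label{eq:norm}
	\|f\|_{\KD}=\inf\{c>0:f\in cB_1(\mathbb D)\}.
\end{equation}

\begin{remark}
	The dictionary is displayed in~\cite{he2022approximation} with no bound on $(\omega,b)$. A bound must be understood, since otherwise \eqref{eq:norm} would vanish on all of $L^2(\Omega)$. The result of~\cite{siegel2024sharp} quoted there takes $|\omega|_2=1$ and $b$ in a bounded interval chosen according to $\Omega$. Our normalization covers this one and every other bounded one. Indeed, a neuron whose parameters are bounded by $\rho$ equals $tg_\theta$ with $0\le t\le\rho$ and $\theta\in\Theta$, so \eqref{eq:norm} is at most $\rho$ times the variation norm defined by such neurons.
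\end{remark}

For an integer $m\ge1$, let $\Lambda_m=\Theta\cap\frac1m\Z^{D+1}$ and $V_m=\operatorname{span}\{g_v:v\in\Lambda_m\}$. Counting on each face of the cube gives $\#\Lambda_m\le2(D+1)(2m+1)^D$. We first show that every neuron is close to $V_m$.

\begin{lemma}\label{lem:round}
	For every $\theta\in\Theta$, there is $r_\theta\in g_\theta+V_m$ with $\|r_\theta\|^2\lesssim m^{-3}$.
\end{lemma}
\begin{proof}
	Rounding the coordinates of $\theta$ up or down to multiples of $1/m$ leaves any coordinate $\pm1$ fixed. Hence $\theta$ is a convex combination $\sum_v\lambda_vv$ of points $v\in\Lambda_m$ with $|v-\theta|_\infty\le1/m$. Put $r_\theta=g_\theta-\sum_v\lambda_vg_v$.

	Fix $R\ge1$ with $|\bar x|_1\le R$ on $\Omega$, and let $\delta=R/m$. On $\Omega$ we have $|v\cdot\bar x-\theta\cdot\bar x|\le\delta$, and therefore $|r_\theta|\le\delta$. If $|\theta\cdot\bar x|>\delta$, then all the numbers $v\cdot\bar x$ have the same sign, and $r_\theta(x)=0$ because $\sigma$ is linear on each half-line. Thus
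	\[
		\|r_\theta\|^2\le\delta^2|S|,\qquad S=\{x\in\Omega:|\omega\cdot x+b|\le\delta\}\subseteq[-R,R]^D,
	\]
	and it suffices to show that $|S|\le2\delta(2R)^D$. This is clear if $\delta\ge1/2$, so let $\delta<1/2$. If $|\omega|_\infty<1/(2R)$, then $|b|=1$ and $S$ is empty. Otherwise some $|\omega_i|\ge1/(2R)$. Each line parallel to the $i$-th axis then meets $S$ in length at most $4R\delta$, and Fubini's theorem gives the bound.
\end{proof}

Applying Maurey's sampling argument to the remainders $r_\theta$ gives the rate.

\begin{theorem}[\cite{bach2017breaking,siegel2024sharp}]\label{thm:shallow}
	Let $\|f\|_{\KD}<\infty$ and $N\ge1$. Then there are $W\in\R^{N\times D}$ and $\alpha,\beta\in\R^N$ such that $f_N(x)=\alpha\cdot\sigma(Wx+\beta)$ satisfies
	\begin{equation}\label{eq:shallow}
		\|f-f_N\|\lesssim N^{-\frac12-\frac3{2D}}\|f\|_{\KD}.
	\end{equation}
\end{theorem}
\begin{proof}
	The set $B_1(\mathbb D)$ is closed and bounded, so by scaling we may assume that $\|f\|_{\KD}=1$ and $f\in B_1(\mathbb D)$. Let $C_0=1+2(D+1)3^D$. If $N<C_0$, take $f_N=0$. Otherwise let $m=\lfloor(N/C_0)^{1/D}\rfloor$ and $n=m^D$, so that $n+\#\Lambda_m\le N\lesssim m^D$.

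	Choose a finite sum $g=\sum_ja_jg_{\theta_j}$ with $\sum_j|a_j|\le1$ and $\|f-g\|^2\le m^{-D-3}$. Let $Y$ be the random function that equals $\operatorname{sgn}(a_j)r_{\theta_j}$ with probability $|a_j|$, and zero with the remaining probability. Then $g-\E Y=\sum_ja_j(g_{\theta_j}-r_{\theta_j})\in V_m$. For independent copies $Y_1,\dots,Y_n$ of $Y$, put
	\[
		f_N=(g-\E Y)+\frac1n\sum_{i=1}^nY_i.
	\]
	Each $Y_i$ is a multiple of one neuron plus an element of $V_m$. Hence $f_N$ is a linear combination of at most $n+\#\Lambda_m\le N$ neurons. By independence and Lemma~\ref{lem:round},
	\[
		\E\|f_N-g\|^2=\frac1n\,\E\|Y-\E Y\|^2\le\frac1n\,\E\|Y\|^2\lesssim m^{-D-3}.
	\]
	Some outcome therefore satisfies $\|f-f_N\|^2\lesssim m^{-D-3}\lesssim N^{-1-3/D}$.
\end{proof}

We now identify $\R^{d\times d}$ with $\R^{d^2}$ and obtain the main theorem.

\begin{theorem}[{\cite[Theorem~3.2]{he2022approximation}}, for any padding]\label{thm:main}
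	Let $d\ge2$ and $N\ge1$, let $\Omega\subset\R^{d\times d}$ be bounded and measurable, and let $f:\Omega\to\R$ satisfy $\|f\|_{\KD}<\infty$. Then there is a CNN $\widetilde f$ of the form \eqref{eq:cnn}, with $3\times3$ kernels and
	\begin{equation}
		L=\lfloor d/2\rfloor,\qquad c_\ell=(2\ell+1)^2\ \text{ for }\ell=1:L-1,\qquad c_L=N,
	\end{equation}
	such that
	\begin{equation}
		\|f-\widetilde f\|_{L^2(\Omega)}\lesssim N^{-\frac12-\frac3{2d^2}}\|f\|_{\KD}.
	\end{equation}
\end{theorem}
\begin{proof}
	Take $f_N$ from Theorem~\ref{thm:shallow} with $D=d^2$. Theorem~\ref{thm:rep} gives a CNN with the stated depth and widths that equals $f_N$ on $\Omega$.
\end{proof}

The first $L-1$ layers of this CNN depend only on $d$ and $M$, and they have one nonzero kernel entry per output channel. At most $N(d^2+2)$ parameters depend on $f$, which is the number of parameters of $f_N$. By Remark~\ref{rem:narrow}, Theorem~\ref{thm:main} also holds with $c_\ell=(\ell+1)^2$ for $\ell=1:L-1$.

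\section{Conclusion}\label{sec:concl}
By following only the entries on which the central output pixel depends, we reduced the convolutional part of the approximation theorem to the identity \eqref{eq:shift}. Its proof never uses a padded value. The theorem therefore also holds for reflection and replication padding, for which the kernel decomposition of~\cite{he2022approximation} fails, as noted there. We have not revisited the extensions to ResNet, pre-act ResNet, and MgNet that~\cite{he2022approximation} derives from the classic case.

\end{document}
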